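# The Cost of Finding a Large Coefficient in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Orthogonal Matching Pursuit rests on the idea that the large coefficients of a sparse linear model are cheaper to find than the whole model. Its analysis needs an irrepresentable condition. We determine what remains of this idea under restricted isometry alone. With $d$ features and $s\le d^{1/3}$ nonzero coefficients, the number of data entries needed to estimate every coefficient to a fixed accuracy is $d$, $d\sqrt s$ or $ds$, up to logarithmic factors. The transitions occur at explicit functions of the restricted condition number. In the middle regime, a new one-pass procedure gains a factor $\sqrt s$ over every method that reads whole data points. In the last regime, locating one dominant coefficient is as expensive as estimating the entire vector. We also determine the cost of checking one given feature. The lower bounds hold for all adaptive procedures and use no complexity assumption.

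## 1 Introduction

When features are numerous, reading them can dominate the running time of feature selection. A procedure can save time by deciding, as it goes, which features of the next data point to read.

Consider the model $y=\langle x,\beta^*\rangle+\epsilon$, where $\beta^*\in\mathbb R^d$ has at most $s$ nonzero entries and the covariance of $x$ is unknown. Saad, Blanchard and Arlot (2020) charge a procedure one unit for each entry it reads. Their Online Orthogonal Matching Pursuit (OOMP) is designed to find large coefficients early. Its first steps cost $\tilde O(d)$ when the largest residual correlation is of constant order, whatever the value of $s$. The guarantee requires both a restricted isometry property (RIP) and the irrepresentable condition (IC). The latter is a strong requirement, since it ensures that the feature most correlated with the residual belongs to the support. We ask how much a large coefficient costs without it.

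Under RIP, iterative thresholding estimates $\beta^*$ from $\tilde O(s)$ data points, hence $\tilde O(ds)$ entries (Jain et al., 2014). Chen et al. (2026) obtain sharp sup-norm bounds for i.i.d. designs in time nearly linear in the size of such a data set. Murata and Suzuki (2018) read few features per point and use $\tilde O(ds^2)$ entries at constant accuracy.

On the negative side, Cai and Guo (2017) show that a small constant error on one coefficient requires $\tilde\Omega(s)$ data points. This leaves the cost open, because a procedure may read very little of each point. Lower bounds from adaptive sensing (Castro, 2014; Malloy and Nowak, 2014) treat independent coordinates and are nearly linear in $d$ for a constant signal. Without sparsity, Kong and Valiant (2018) use polynomial approximation of the inverse covariance to study explained variance from whole data points. Andoni et al. (2019) study the query cost of one coordinate of the solution of a linear system.

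### 1.1 Main contributions

- We determine, up to logarithmic factors, the cost of estimating all coefficients and the cost of estimating one given coefficient. We locate every transition exactly (Theorem 5.1).
- We give one-pass procedures of cost $\tilde O(d\sqrt s)$ and $\tilde O(d)$ in regimes where every batch method costs $\tilde\Omega(ds)$.
- We show that IC cannot simply be dropped from the guarantees of OOMP, or of any replacement. Below an explicit constant magnitude, selecting the only large coefficient costs $\tilde\Omega(ds)$ (Corollary 5.2).
- The polynomial lower bounds also hold for a stored Gaussian data set with $\tilde O(s)$ rows and well-conditioned covariance, under arbitrary access to its entries (Proposition 4.1).

**Organization.** Section 2 describes the setting and an oracle version of the problem. Section 3 presents the procedures and Section 4 the hard instances. Section 5 states the main theorem. Proofs are in the appendices.

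### 1.2 Notations used

Let $S^*=\operatorname{supp}(\beta^*)$, $\Sigma=\mathbb E[xx^\top]$, $Z=\mathbb E[xy]$ and $Z'=\mathbb E[xx_1]$. For $F\subseteq[d]$, $\Sigma_F$ is the principal submatrix and $z_F$ is the restriction of a vector $z$, padded with zeros when needed. The Euclidean norm is $\|\cdot\|$.

The parameters $\rho,L,K,\alpha$ introduced below are fixed, and $d\to\infty$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$ and constants depending on these parameters. A quantity is *negligible* if it is $d^{-\omega(1)}$. Distances between laws are in total variation.

## 2 Settings and oracle version

### 2.1 Settings

Fix $0<\rho<L$ and $K\ge1$, and put $\lambda=(\rho+L)/2$.

**Assumption 1.** $\mathbb E[x]=0$, $y=\langle x,\beta^*\rangle+\epsilon$, $\mathbb E[\epsilon\mid x]=0$, $\|\beta^*\|_0\le s$ and $\|\beta^*\|\le1$.

**Assumption 2 (RIP).** For $|F|\le Ks$, the eigenvalues of $\Sigma_F$ lie in $[\rho,L]$.

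**Assumption 3.** Almost surely $\|x\|_\infty\le M$ and $|y|\le M$, where $M=\log d$.

Data are accessed as in Saad et al. (2020). For nonempty $F\subseteq[d+1]$, a call to **query-new**$(F)$ returns the coordinates in $F$ of a fresh copy of $(x,y)$, at cost $|F|$. Procedures may be adaptive and randomized, and they know $s,\rho,L$.

For an accuracy $\alpha\in(0,1)$, we consider the smallest budget that allows success with probability at least $2/3$ under every distribution satisfying Assumptions 1–3:

- $C^{\rm one}(\alpha)$ is the budget for achieving $|\hat\beta_1-\beta_1^*|\le\alpha$.
- $C^{\rm all}(\alpha)$ is the budget for achieving $\|\hat\beta-\beta^*\|_\infty\le\alpha$.
- $C^{\rm batch}(\alpha)$ is the budget for either task when every query must be $F=[d+1]$. Our bounds on it are the same for both tasks.

### 2.2 Oracle version

Let $T_k$ be the Chebyshev polynomial of degree $k$. Define a number $E_k$ and a polynomial $P_k$ of degree $k-1$ by
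$$E_k=\frac1{T_k\big(\frac{L+\rho}{L-\rho}\big)},\qquad 1-tP_k(t)=E_k\,T_k\Big(\frac{L+\rho-2t}{L-\rho}\Big).$$
In particular,
$$E_1=\frac{L-\rho}{L+\rho},\qquad E_2=\frac{E_1^2}{2-E_1^2},\qquad E_3=\frac{E_1^3}{4-3E_1^2}.$$

**Lemma 2.1.**

(i) If $S^*\subseteq F$ and $|F|\le Ks$, then $\|P_k(\Sigma_F)Z_F-\beta^*_F\|\le E_k$.

(ii) If $\alpha<E_k$, there are a symmetric tridiagonal matrix $J$ and a vector $b$, indexed by $0,\dots,k$, such that the spectrum of $J$ lies in $(\rho,L)$, $\|b\|<1$, $b_0>\alpha$, and $(Jb)_l=0$ for $l<k$.

**Remark.** This is a form of the classical optimality of Chebyshev iteration (Nemirovski and Yudin, 1983). The work below determines how many steps of that iteration can be carried out with a budget much smaller than $ds$.

## 3 Online procedures

### 3.1 Sampling the correlated features

Suppose that $s$ features have correlation about $1/\sqrt s$ with $y$. Finding all of them costs about $ds$. Finding $m$ of them costs only about $dm$, since it suffices to test $dm/s$ random features on $s$ points each. Algorithm 1 does this at all scales, in the spirit of precision sampling (Andoni et al., 2011).

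Fix a small constant $\eta\le1/2$. Put $\tau_\ell=2^\ell\eta/\sqrt s$ and $\pi_\ell=\min(1,m\tau_\ell^2)$. Let $\ell_0$ be the least $\ell\ge0$ with $\pi_\ell=1$.

> **Algorithm 1: Sparsify$(m)$**
>
> 1. Draw independent uniform variables $U_i,U_i'\in[0,1]$ for $i\in[d]$.
> 2. For $\ell=\ell_0,\dots,0$, query $y$, $x_1$ and the features with $\min(U_i,U_i')\le\pi_\ell$ on $\lceil8M^4\log d/(\eta\tau_\ell)^2\rceil$ fresh points. For these features, compute the empirical means $\hat Z_{i\ell}$ of $x_iy$ and $\hat Z'_{i\ell}$ of $x_ix_1$.
> 3. For each $i$, take the largest computed level $\ell$ with $\max(|\hat Z_{i\ell}|,|\hat Z'_{i\ell}|)\ge\tau_\ell$. Set $w_i=\hat Z_{i\ell}\mathbf 1\{U_i\le\pi_\ell\}/\pi_\ell$ and $w_i'=\hat Z'_{i\ell}\mathbf 1\{U'_i\le\pi_\ell\}/\pi_\ell$. If there is no such level, set $w_i=w_i'=0$.
> 4. Return $w,w'$.

**Lemma 3.1.** Let $m\ge1$ and let $K$ be large enough in terms of $L,\eta$. With probability $1-o(1)$, the data points (including their unread entries) determine a set $V$ and vectors $\bar Z,\bar Z'$ supported in $V$ with the following properties.

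(a) $|V|\le8L^2s/\eta^2$. For every $F\supseteq V$ with $|F\setminus V|\le2s$, both $\|Z_F-\bar Z\|$ and $\|Z'_F-\bar Z'\|$ are at most $3\eta(L+1)$.

(b) Given the data points, the coordinates of $w$ and $w'$ are independent, vanish outside $V$, and have variance at most $13/m$. Their means are $\bar Z$ and $\bar Z'$.

(c) Given the data points, each of $w,w'$ has expected support size at most $8L^2m$, and the expected cost is $\tilde O(dm)$.

### 3.2 Estimators

For $k\le3$, write $P_k(t)=c_0+c_1t+c_2t^2$. We approximate $\beta_j^*$ by
$$c_0Z_j+c_1(\Sigma w)_j+c_2\,w'^\top\Sigma w, \tag{1}$$
where $k=3$ is used only for $j=1$. The three quantities are estimated on fresh points by averaging $x_jy$, $x_j\langle w,x\rangle$ and $\langle w',x\rangle\langle w,x\rangle$.

**Proposition 3.2.** Let $s\le d^{1/3}$ and $K\ge K_0(\rho,L,\alpha)$.

1. If $\alpha>E_1$, then $C^{\rm one}=\tilde O(1)$ and $C^{\rm all},C^{\rm batch}=\tilde O(d)$.
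2. If $\alpha>E_2$, then $C^{\rm one}=\tilde O(d)$ and $C^{\rm all}=\tilde O(d\sqrt s)$.
3. If $\alpha>E_3$, then $C^{\rm one}=\tilde O(d\sqrt s)$.
4. For every $\alpha$, a batch procedure of cost $\tilde O(ds)$ achieves $\|\hat\beta-\beta^*\|\le\alpha$.

The same bounds hold for the number of arithmetic operations.

Part 4 is essentially known, and we include a short proof under our assumptions.

## 4 Hard instances

In this section $s\le d^{1/3}$ exceeds a sufficiently large power of $\log d$. Set
$$n=\lceil s\log^2d\rceil,\qquad N=2\lfloor s/\log^3d\rfloor,\qquad B=\lfloor d/5\rfloor .$$

### 4.1 A Gaussian table

Fix $k\in\{1,2,3\}$ and $\alpha<E_k$, and take $J,b$ from Lemma 2.1. Let $\sigma\le1$ satisfy $1/\sigma=\tilde O(1)$. The matrix
$$\tilde J=\begin{pmatrix}J&Jb\\ b^\top J&b^\top Jb+\sigma^2\end{pmatrix},$$
indexed by $0,\dots,k+1$, is tridiagonal. We spread each of its inner indices over $N$ features.

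The *planted variables* are a terminal $V_0=\{0\}$, layers $V_1,\dots,V_k$ of size $N$, and the response $V_{k+1}=\{y\}$. Let $u_1$ be uniform on the unit sphere of $\mathbb R^N$. Put $u_l=N^{-1/2}\mathbf 1$ for $2\le l\le k$, and $u_{k+1}=1$. For $p\in\mathbb R^N$ with $\|p\|\le1$, let $\Gamma=\Gamma(p,u_1)$ be the symmetric block tridiagonal matrix with
$$\Gamma_{V_lV_l}=\tilde J_{ll}I,\qquad \Gamma_{V_1V_0}=\tilde J_{01}\,p,\qquad \Gamma_{V_lV_{l+1}}=\tilde J_{l,l+1}\,u_lu_{l+1}^\top\quad(1\le l\le k).$$

Draw $n$ independent rows from $\mathcal N(0,\Gamma)$, and call the response column $Y$. The other planted columns are placed in a table $X$ with $d-B$ columns:

- For each $l=0,\dots,k$, reserve a separate pool of $B$ columns, and place $V_l$ in it by a uniformly random injection.
- Fill the rest of pool $l$ with *decoys*, which have independent $\mathcal N(0,J_{ll})$ entries.
- Fill the columns outside the pools with independent $\mathcal N(0,\lambda)$ entries.

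We then say that the terminal is *hidden*. In the variant with *known* terminal, it is placed in column 1.

For $p=\pm u_1$, the covariance of a row of $X$ has its spectrum in a fixed compact subset of $(\rho,L)$. Indeed, its eigenvalues are those of $J$, diagonal entries of $J$, and $\lambda$. Moreover,
$$Y=X\beta+\sigma\mathbf e,\qquad \beta=(\pm b_0,\,b_1u_1,\dots,b_ku_k)\ \text{on the planted columns},$$
where $\beta$ vanishes elsewhere and $\mathbf e\sim\mathcal N(0,I_n)$ is independent of $X$.

A *table algorithm* is given $Y$ and reads entries of $X$ in any adaptive order. Its *transcript* consists of its random seed and everything it has seen.

**Proposition 4.1.** There is a constant $A$ such that the following holds for table algorithms reading at most $md$ entries, in each of these four cases.

| Terminal | $k$ | Budget |
|---|---|---|
| hidden | 1 | $m\le\sqrt s/\log^Ad$ |
| known | 2 | $m\le\sqrt s/\log^Ad$ |
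| hidden | 2 | $m\le s/\log^Ad$ |
| known | 3 | $m\le s/\log^Ad$ |

The joint laws of the transcript and the terminal's position under $p=u_1$ and $p=-u_1$ are at distance $o(1)$. If the terminal is hidden, both are within $o(1)$ of a law under which its position is uniform in its pool and independent of the transcript.

### 4.2 From a table to a stream

An unlimited stream could be more informative than a table, since a few features can be read very many times at little cost. We prevent this by resampling the rows of $X$. The residual $\sigma\mathbf e$ would then be a function of $x$, violating Assumption 1. We therefore let additional features carry it.

Add a pool of $B$ features, a uniformly random subset $V_*$ of $N$ of them, and a table $R\in\mathbb R^{n\times B}$ with independent $\mathcal N(0,\lambda/3)$ entries. Put $\gamma=\sqrt{1-\|b\|^2}$. Keep $X,\beta,R,V_*$ fixed.

To generate a data point, independently draw a uniform row $t\in[n]$, vectors $\xi,\zeta\sim\mathcal N(0,\frac\lambda3I_B)$ and $\epsilon_0\sim\mathcal N(0,1)$. Set
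$$x=(X_t,\ R_t+\xi+\zeta),\qquad y=X_t\beta+\frac\gamma{\sqrt N}\sum_{a\in V_*}(R_{ta}+2\zeta_a)+\epsilon_0, \tag{2}$$
and multiply $(x,y)$ by an independent uniform sign. The coefficient vector is $\beta^*=(\beta,\gamma N^{-1/2}\mathbf 1_{V_*})$.

**Proposition 4.2.**

(i) With probability $1-o(1)$, this distribution is at negligible distance from one that satisfies Assumptions 1–3 with the same $\beta^*$.

(ii) For suitable $\sigma$ and $A$, every stream procedure of cost $md$, with $m\le s/\log^Ad$, can be simulated by a table algorithm reading at most $md$ entries. The two runs can be coupled to agree with probability $1-o(1)$.

## 5 Theoretical guarantees and computational complexity

**Theorem 5.1.** Fix $0<\rho<L$, $\alpha\in(0,1)$ and $K\ge K_0(\rho,L,\alpha)$. Uniformly over $2\le s\le d^{1/3}$, the costs are as follows.

| Accuracy | $C^{\rm one}$ | $C^{\rm all}$ | $C^{\rm batch}$ |
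|---|---|---|---|
| $E_1<\alpha<1$ | $\tilde\Theta(1)$ | $\tilde\Theta(d)$ | $\tilde\Theta(d)$ |
| $E_2<\alpha<E_1$ | $\tilde\Theta(d)$ | $\tilde\Theta(d\sqrt s)$ | $\tilde\Theta(ds)$ |
| $E_3<\alpha<E_2$ | $\tilde\Theta(d\sqrt s)$ | $\tilde\Theta(ds)$ | $\tilde\Theta(ds)$ |
| $0<\alpha<E_3$ | $\tilde\Theta(ds)$ | $\tilde\Theta(ds)$ | $\tilde\Theta(ds)$ |

The upper bounds are attained, in running time as well, by one-pass procedures. The lower bounds hold for every fixed $K\ge1$.

**Corollary 5.2 (feature selection).**

(i) At cost $C^{\rm all}(\alpha)$, one can return with probability at least $2/3$ a set $S\subseteq S^*$ containing every $j$ with $|\beta_j^*|>2\alpha$.

(ii) Suppose that one coefficient exceeds $\alpha$ and all others are $o(1)$. The lower bounds on $C^{\rm all}$ apply to returning any list of at most $s$ features that contains the large one.

(iii) The lower bounds on $C^{\rm one}$ apply to testing $\beta_1^*=0$ against $\beta_1^*>\alpha$.

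**Remarks.**

- For $L/\rho=9$, the thresholds are $E_1=0.8$, $E_2\approx0.47$ and $E_3\approx0.25$.
- All three thresholds tend to 1 as $L/\rho$ grows. For a large enough constant condition number, even a coefficient carrying 99% of $\|\beta^*\|^2$ costs $\tilde\Theta(ds)$ to locate.
- We do not treat the boundary values $\alpha=E_k$ or optimize logarithmic factors.
- The streams (2) are not Gaussian, and their eigenvalues are controlled only on small sets, as in Assumption 2. We do not determine the cost for an unlimited Gaussian stream whose full covariance is well conditioned.

## A Proof of Lemma 2.1

For (i), note that $Z_F=\Sigma_F\beta_F^*$ and that $|1-tP_k(t)|\le E_k$ on $[\rho,L]$.

For (ii), first shrink $[\rho,L]$ slightly at both ends, keeping $E_k>\alpha$. Let $t_0<\dots<t_k$ be the points of this interval where $1-t_iP_k(t_i)=(-1)^iE_k$. Let $\ell_i$ be their Lagrange polynomials, and put $\omega_i=E_k\ell_i(0)$. The sign of $\omega_i$ is $(-1)^i$. Interpolating $1-tP_k(t)$ and $t^j$ at zero gives
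$$\sum_i|\omega_i|=1,\qquad \sum_i\omega_it_i^j=E_k\mathbf 1\{j=0\}\quad(0\le j\le k).$$

Put $D=\operatorname{diag}(t_i)$, $v_i=\sqrt{|\omega_i|}$ and $v_i'=(-1)^iv_i$. The vectors $v,Dv,\dots,D^kv$ are linearly independent, and $D$ is tridiagonal in their Gram–Schmidt basis. Let $J$ and $b$ represent $D$ and $v'$ in that basis. Then $\|b\|=1$ and $b_0=\langle v,v'\rangle=E_k$. Also $\langle D^jv,Dv'\rangle=0$ for $j<k$, so $(Jb)_l=0$ for $l<k$. Finally, multiply $b$ by a constant slightly below 1. ∎

## B Proofs of the upper bounds

### B.1 Proof of Lemma 3.1

The number of points used at each level is deterministic. We can therefore define all $\hat Z_{i\ell},\hat Z'_{i\ell}$ from the full data points, independently of $U,U'$. By Hoeffding's inequality, with probability $1-o(1)$ each is within $\eta\tau_\ell$ of its mean. We work on this event.

Put $z_i=\max(|Z_i|,|Z_i'|)$. We have $Z=\Sigma\beta^*$ and $Z'=\Sigma e_1$. By Cauchy–Schwarz and RIP, $\|Z_F\|,\|Z'_F\|\le L$ for $|F|\le Ks$, so $\sum_{i\in F}z_i^2\le2L^2$.

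Let $V$ be the set of features that pass the test of step 3 at some level, whether computed or not. Let $\ell(i)$ be the largest such level, and let $\bar Z_i,\bar Z_i'$ be the estimates at that level. Then $z_i\ge\tau_{\ell(i)}/2$ on $V$, and $z_i\le3\tau_0/2$ outside $V$. Applying the preceding bound to subsets of $V$ gives
$$|V|\le8L^2s/\eta^2,\qquad \sum_{i\in V}\tau_{\ell(i)}^2\le8L^2 .$$
Hence $\|\bar Z-Z_V\|\le3\eta L$ and $\|Z_{F\setminus V}\|\le3\eta$. The same holds for $Z'$, which proves (a).

Since $\pi_\ell$ increases with $\ell$, the output is
$$w_i=\bar Z_i\,\mathbf 1\{U_i\le\pi_{\ell(i)}\}/\pi_{\ell(i)}\qquad(i\in V),$$
and similarly for $w'$. If $\ell(i)=\ell_0$, the variance is zero. Otherwise the test failed at level $\ell(i)+1$. Then $z_i\le3\tau_{\ell(i)}$ and $|\bar Z_i|\le3.5\tau_{\ell(i)}$, so the variance is at most $13/m$. This proves (b).

The expected support size is at most $m\sum_{i\in V}\tau_{\ell(i)}^2\le8L^2m$. Level $\ell$ has expected cost $(2d\pi_\ell+2)\,\tilde O(\tau_\ell^{-2})=\tilde O(dm)$. There are $O(\log d)$ levels, which proves (c). ∎

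### B.2 Proof of Proposition 3.2

**Parts 1–3.** It suffices to succeed with probability $3/4$ for each fixed $j$, and then take coordinatewise medians of $O(\log d)$ runs. Part 1 uses only $Z_j/\lambda$, which can be estimated from $\tilde O(1)$ points.

For the other parts, put $F=S^*\cup V\cup\{j\}$. Note that $(\Sigma_F^2Z_F)_1=Z_F'^\top\Sigma_FZ_F$ when $j=1$. By Lemmas 2.1 and 3.1, the mean of (1) over $U,U'$ is within $E_k+O(\eta)$ of $\beta_j^*$, with a constant depending only on $\rho,L$. Fix $\eta$ small relative to $\alpha-E_k$. Independence gives
$$\operatorname{Var}(\Sigma w)_j\le\frac{13L^2}m,$$
$$\operatorname{Var}(w'^\top\Sigma w)\le\frac{13L^2}{m}\big(\|\bar Z\|^2+\|\bar Z'\|^2\big)+\frac{169L^2|V|}{m^2}=O\Big(\frac1m+\frac s{m^2}\Big).$$

By Markov's inequality, with probability $0.99$ the supports have size $O(m)$, the squared norms of $w,w'$ are $O(1+s/m)$, and Sparsify costs $\tilde O(dm)$. We abort runs that exceed these bounds. Given $w,w'$,
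$$\mathbb E[x_j^2\langle w,x\rangle^2]\le M^2L\|w\|^2,\qquad \mathbb E[\langle w',x\rangle^2\langle w,x\rangle^2]\le M^2L\,\|w'\|_0\|w'\|^2\|w\|^2 .$$

Let $m_0$ be a large constant. Chebyshev's inequality now gives the required accuracy in each case.

- *One coefficient, $k=2$.* Take $m=m_0$. Estimating $(\Sigma w)_1$ needs $\tilde O(s)$ points with $O(1)$ entries each. The total is $\tilde O(d)$.
- *All coefficients, $k=2$.* Take $m=m_0\sqrt s$. Estimating $\Sigma w$ needs $\tilde O(\sqrt s)$ whole points. The total is $\tilde O(d\sqrt s)$.
- *One coefficient, $k=3$.* Take $m=m_0\sqrt s$. The last term of (1) needs $\tilde O(s^{3/2})$ points with $O(\sqrt s)$ entries each. The total is $\tilde O(d\sqrt s+s^2)=\tilde O(d\sqrt s)$.

**Part 4.** Put $\tau=\eta/\sqrt s$ with $3\eta\le1-E_1$, and start from $\theta=0$. Suppose that $\|\theta-\beta^*\|\le1$ and that $\theta$ has at most $s/\eta^2$ nonzero coordinates outside $S^*$. Let
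$$z=\theta+\lambda^{-1}\mathbb E[x(y-\langle\theta,x\rangle)].$$
Medians of means on $\tilde O(s)$ whole points estimate $z$ within $\tau$ in sup norm, with probability $1-o(1)$. Soft-threshold this estimate at $2\tau$ to obtain $\theta'$.

For $F\supseteq S^*\cup\operatorname{supp}\theta$ with $|F|\le Ks$, RIP gives $\|(z-\beta^*)_F\|\le E_1\|\theta-\beta^*\|$. Thus at most $s/\eta^2$ coordinates outside $S^*$ satisfy $|z_i|>\tau$, and only these can survive there. Moreover $|\theta_i'|\le|z_i|$ and $|\theta'_i-z_i|\le3\tau$. Using the first bound outside $S^*$ and the second on $S^*$,
$$\|\theta'-\beta^*\|\le E_1\|\theta-\beta^*\|+3\eta .$$
Both hypotheses are preserved. For small $\eta$, a constant number of iterations reaches accuracy $\alpha$. ∎

## C Technical results

The first lemma says that a weakly marked column receives little more than its share of the early reads.

**Lemma C.1.** Let $I$ be uniform on $[B']$, where $d/6\le B'\le d$. Given $I$, consider an array with $B'$ columns and independent entries. Its entry $(e,i)$ has law $\mathcal N(0,1)$ if $i\ne I$, and $\mathcal N(\mu_e,1-r_e)$ if $i=I$, where $\mu_e^2,r_e\in[0,\Delta]$. An adaptive algorithm reads at most $C$ entries, $D_i$ of them in column $i$. For every integer $1\le h\le1/(\Delta\log^2d)$,
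$$\mathbb E\min(D_I,h)\le6e^2C/d .$$

*Proof.* Let $\mathbb E_0$ refer to an array with all entries standard normal, and put $q=\log d$. Under this law, the likelihood ratio of one entry has $q$-th moment
$$(1-r_e)^{-\frac{q-1}2}\big(1+(q-1)r_e\big)^{-\frac12}\exp\Big(\frac{q(q-1)\mu_e^2}{2(1+(q-1)r_e)}\Big)\le e^{q^2\Delta}.$$
Let $\Lambda_i$ be the product of these ratios over the first $\min(D_i,h)$ entries read in column $i$. Successive conditioning gives $\mathbb E_0\Lambda_i^q\le e$. Hence $\mathbb E_0\max_i\Lambda_i\le(ed)^{1/q}\le e^2$.

The value of $\min(D_i,h)$ is determined by the run up to the $h$-th read of column $i$. Therefore
$$\mathbb E\min(D_I,h)=\frac1{B'}\sum_i\mathbb E_0[\Lambda_i\min(D_i,h)]\le\frac{e^2C}{B'}.\qquad∎$$

The second lemma says that adaptive reading preserves square-root cancellation. Its proof follows the martingale induction used by Girish, Tal and Wu (2021) for Boolean decision trees. Write $H_j$ for the probabilists' Hermite polynomials, and $H_\nu(\xi)=\prod_eH_{\nu_e}(\xi_e)$ for a multi-index $\nu$.

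**Lemma C.2.** An algorithm adaptively reveals a set $G$ of coordinates of a standard Gaussian vector $\xi$ of dimension at most $d$. Let $\mathcal A$ be a set of multi-indices of degree $q\le4$, with fixed coefficients $|c_\nu|\le1$. Suppose that on every run at most $\mathcal K$ members of $\mathcal A$ are supported in $G$. Then every function $f$ of the transcript with $|f|\le1$ satisfies
$$\Big|\mathbb E\Big[f\sum_{\nu\in\mathcal A}c_\nu H_\nu(\xi)\Big]\Big|=\tilde O(\sqrt{\mathcal K}).$$

*Proof.* Given the transcript, the unread coordinates are independent and standard normal. Terms not supported in $G$ therefore have conditional mean zero.

Let $\mathcal M_j$ be the sum of the terms supported in the first $j$ revealed coordinates, and let $\mathcal K_j$ be their number. With the convention $0/0=0$, define
$$\kappa_q(r)=\sup_{\mathcal A,\,c}\Big\|\max_j|\mathcal M_j|/\sqrt{\mathcal K_j}\Big\|_{L^r}.$$
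It suffices to show that $\kappa_q(r)\le r^{O(1)}$ for $r\ge\log d$. Clearly $\kappa_0\le1$.

For a coordinate $e$ and $1\le i\le q$, take the members of $\mathcal A$ with $\nu_e=i$ and delete coordinate $e$ from them. Let $\mathcal M^{e,i},\mathcal K^{e,i}$ be the processes of this family, which has degree $q-i$. If $e$ is revealed at step $j$, then
$$\mathcal M_j-\mathcal M_{j-1}=\sum_iH_i(\xi_e)\,\mathcal M^{e,i}_{j-1},\qquad \mathcal K_j-\mathcal K_{j-1}=\sum_i\mathcal K^{e,i}_{j-1}.$$
Thus $\mathcal M$ is a martingale and $\mathcal K_j$ is predictable.

Put $\mathsf H=\max_{e,i}|H_i(\xi_e)|$ and $\mathsf R=\max_{e,i,j}|\mathcal M_j^{e,i}|/(\mathcal K_j^{e,i})^{1/2}$. For an integer $h$, stop $\mathcal M$ just before $\mathcal K_j$ exceeds $h$. By Cauchy–Schwarz, its quadratic variation is then at most $qh\,\mathsf H^2\mathsf R^2$. The Burkholder–Davis–Gundy inequality, whose $L^r$ constant is $O(r)$, bounds the $L^r$ norm of its maximum by
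$$O(r)\sqrt h\,\|\mathsf H\|_{L^{2r}}\|\mathsf R\|_{L^{2r}}.$$

For $r\ge\log d$, taking a maximum over $d^{O(1)}$ variables costs only a constant factor in $L^r$. Apply this to $h\le d^4$ and to the pairs $(e,i)$. Since $\|H_i(\xi_e)\|_{L^{2r}}=O(r^2)$, we obtain
$$\kappa_q(r)\le O(r^3)\max_{q'<q}\kappa_{q'}(2r).$$
Induction on $q$ finishes the proof. ∎

## D Proof of Proposition 4.1

We may assume $m\ge1$.

### D.1 Few planted entries are read

We have
$$\tilde J^{-1}=\operatorname{diag}(J^{-1},0)+\sigma^{-2}(b,-1)(b,-1)^\top .$$
Hence $\tilde J\succeq2\sigma_0^2I$, where $2\sigma_0^2=(1/\rho+2/\sigma^2)^{-1}$. For a block vector $v$,
$$v^\top\Gamma v\ge\sum_l\tilde J_{ll}\|v_l\|^2-2\sum_l|\tilde J_{l,l+1}|\,\|v_l\|\|v_{l+1}\|.$$
The spectrum of a symmetric tridiagonal matrix does not depend on its off-diagonal signs. So, for every $\|p\|\le1$,
$$\Gamma\succeq2\sigma_0^2I,\qquad 1/\sigma_0=\tilde O(1). \tag{3}$$
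Consequently, the fraction of the variance of a planted feature $a$ explained by a set $F$ of other planted variables satisfies
$$\frac{\Gamma_{aF}\Gamma_{FF}^{-1}\Gamma_{Fa}}{\Gamma_{aa}}\le\frac1{\rho\sigma_0^2}\sum_{c\in F}\Gamma_{ac}^2. \tag{4}$$

Call $u_1$ *flat* if $\|u_1\|_\infty\le\log d/\sqrt N$. This fails with negligible probability. To *erase* a planted column means to replace it by a decoy, leaving everything else, including $Y$, unchanged.

**Lemma D.1.** Let $u_1$ be flat and $p\in\{0,\pm u_1\}$, and suppose that any fixed set of planted features is erased. The expected number of entries read in the remaining columns of $V_1,\dots,V_k$ is $\tilde O(mN)$.

*Proof.* Fix such a column $a$. Condition on $Y$, on the other planted columns and their positions, and on all columns outside the pool of $a$. Its position is uniform among at least $B-N$ candidates.

After standardization, its entries are independent with laws $\mathcal N(\mu_t,1-r)$, where $r=\tilde O(1/N)$ by (4). Before conditioning, $\mu_t\sim\mathcal N(0,r)$. Thus $\max_t\mu_t^2\le r\log^2d$ outside a negligible event.

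Lemma C.1 therefore applies with some $h\le n$ satisfying $h=\tilde\Omega(N)$. A column has only $n$ entries, so the number $D_a$ of entries read in it is at most $(n/h)\min(D_a,h)$. Hence $\mathbb ED_a=\tilde O(m)$. Sum over $a$. ∎

Let $\bar D=\tilde O(mN)$ be $\log d$ times this bound, and put $\bar m=m\log d$. We introduce a *monitor* that knows the positions of the terminal and of certain layers. It stops the run just before more than $\bar D$ entries are read in those layers. If the terminal is hidden, it also stops the run just before more than $\bar m$ entries of the terminal are read.

In the situations of Lemma D.1, stopping has probability $o(1)$, provided that the terminal is either known or independent of $Y$ and all other columns. Indeed, in the latter case a hidden terminal is distributed as a decoy. Its position is then independent of the unmonitored transcript, and it is read at most $md/B$ times on average.

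It therefore suffices to compare monitored runs. If two monitored laws are close and stopping is unlikely under one of them, then the unmonitored laws are close too.

### D.2 The cases with budget $\tilde\Omega(ds)$

The next lemma is a soft-covering argument in the sense of Wyner (1975), made uniform over what the algorithm may choose to read.

**Lemma D.2.** Consider the construction with at most $n$ rows. Fix $u_1$, $p$, a layer $V_l$ with $1\le l\le k$, and the positions of all planted features outside $V_l$. Suppose that on every run and for every $a\in V_l$,
$$\sum_{(t,c)\ \text{seen},\ c\notin V_l}\Gamma_{ac}^2\le\frac{\rho\sigma_0^2}{\log^2d}, \tag{5}$$
where $c$ ranges over planted variables, including $y$. Then erasing $V_l$ changes the law of the transcript by $o(1)$.

*Proof.* We erase its columns one at a time. Fix the next column $a$, and condition on the positions of the others that remain. Let $\zeta_1,\dots,\zeta_{B'}$ be the standardized columns at the $B'\ge d/6$ possible positions of $a$. We add all of them to the transcript.

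Let $\mathbb Q$ be the law with $a$ erased. Given the other planted entries seen in row $t$, the standardized entry of $a$ has a law $\mathcal N(\mu_t,1-r_t)$. The set of entries read is determined by the observations. The likelihood ratio of the transcript before erasure, relative to $\mathbb Q$, is therefore
$$\bar\Lambda_{\mu,r}=\frac1{B'}\sum_i\Lambda_{\mu,r}(\zeta_i),\qquad \Lambda_{\mu,r}(z)=\prod_t\frac{d\mathcal N(\mu_t,1-r_t)}{d\mathcal N(0,1)}(z_t).$$

*The parameters are small.* By (4) and (5), $\sum_tr_t\le v:=1/\log^2d$. Under $\mathbb Q$, each read changes one coordinate of $\mu$ by a conditionally centered Gaussian. The variance of this increment is the corresponding increase of $r_t$.

Convexity of $t\mapsto\cosh\sqrt t$ gives, as in Pinelis (1994),
$$\tfrac12\big(\cosh\|z+z'\|+\cosh\|z-z'\|\big)\le\cosh\|z\|\cosh\|z'\|.$$
So $\cosh(\theta\|\mu\|)\exp(-\theta^2\sum_tr_t/2)$ is a supermartingale along the run. Taking $\theta=1/v$ yields $\mathbb Q(\|\mu\|>1)\le2e^{-1/(2v)}$, which is negligible.

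*A uniform lower bound.* Let $\Theta=\{(\mu,r):\|\mu\|\le1,\ r\ge0,\ \sum_tr_t\le1/2\}$. For fixed $(\mu,r)\in\Theta$ and standard Gaussian $z$, the variable $\Lambda_{\mu,r}(z)$ is nonnegative with mean 1. Its second moment is
$$\prod_t(1-r_t^2)^{-1/2}e^{\mu_t^2/(1+r_t)}\le4 .$$
Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\mathbb Q(\bar\Lambda_{\mu,r}\le1-\delta)\le e^{-B'\delta^2/8}$.

Outside a negligible event, all entries of the $\zeta_i$ are at most $\log d$ in absolute value. Rounding every parameter toward zero to a multiple of $d^{-2}$ then changes each $\log\Lambda_{\mu,r}(\zeta_i)$ by $O(n\log^2d/d^2)\le1/d$. There are at most $(3d^2)^{2n}$ rounded values, all in $\Theta$. By a union bound, outside a negligible event,
$$\inf_\Theta\bar\Lambda_{\mu,r}\ge1-O\big(\sqrt{n\log d/d}\big).$$

One erasure thus changes the law by $\mathbb E_{\mathbb Q}(1-\bar\Lambda)_+=O(\sqrt{n\log d/d})$. Since $s^3\le d$, the total over $N$ erasures is $O(\log^{-3/2}d)$. ∎

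Now consider a hidden terminal with $k=2$, or a known terminal with $k=3$. Monitor all layers except $V_{k-1}$. This layer is uncorrelated with $y$, and it is uncorrelated with the terminal when $k=3$. For flat $u_1$ and $l=k-1$, the left side of (5) is therefore
$$\tilde O(\bar D/N^2+\bar m/N)=\tilde O(m/N).$$
For large $A$, Lemma D.2 lets us erase $V_{k-1}$.

When $k=2$, the terminal is then distributed as a decoy, whatever the sign of $p$. When $k=3$, the remaining table depends on $u_1$ only through $p=\pm u_1$, and the two signs give the same law. Stopping is unlikely after erasure by Section D.1. This proves both cases.

### D.3 The cases with budget $\tilde\Omega(d\sqrt s)$

We use interpolation and integration by parts, as Bansal and Sinha (2021) do for Forrelation. Monitor all layers, and condition on all positions, all unplanted columns and the random seed. An event of the monitored transcript is then an indicator $f(W)$, where $W$ is the table of planted variables, including $Y$. This table has at most $d$ entries.

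Let $\Psi(\Gamma)=\mathbb Ef(W)$. For $a\ne c$, let $\mathcal D_{ac}$ denote differentiation in the symmetric pair of entries $\Gamma_{ac}=\Gamma_{ca}$.

By (3), we can write $W=W'+\sigma_0\xi$, where $\xi$ is standard Gaussian and independent of $W'$. The function $g(W')=\mathbb E_\xi f(W'+\sigma_0\xi)$ has bounded derivatives, given by
$$\partial^\nu g(W')=\sigma_0^{-|\nu|}\,\mathbb E_\xi[fH_\nu(\xi)].$$
By the heat equation for Gaussian densities, $\mathcal D_{ac}$ acts on $g$ as $\sum_t\partial_{ta}\partial_{tc}$. Thus
$$\mathcal D_{0a}\mathcal D_{a'c}\Psi=\sigma_0^{-4}\sum_{t,t'}\mathbb E[fH_\nu(\xi)], \tag{6}$$
where $\nu$ counts the entries of the quadruple $\big((t,0),(t,a),(t',a'),(t',c)\big)$.

Each multi-index comes from at most 24 quadruples. Lemma C.2, applied conditionally on $W'$, gives the following rule:

> A linear combination of the quantities (6), with coefficients bounded by $\chi$, is $\tilde O(\chi\sqrt{\mathcal K})$ if at most $\mathcal K$ of its quadruples are entirely seen on any run.

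We also use the divergence theorem on the sphere. Let $q$ be uniform on the unit sphere of a subspace of dimension $D$, and let $\Pi$ project onto the tangent space at $q$. For a smooth vector field $G$,
$$\mathbb E\langle q,G(q)\rangle=\frac1{D-1}\,\mathbb E\sum_{a,a'}\Pi_{aa'}\,\partial_{a'}G_a(q). \tag{7}$$

**Known terminal, $k=2$.** Let $(u_1,u')$ be a uniformly random orthonormal pair. For $\phi\in[0,\pi]$, put
$$p=\cos\phi\,u_1+\sin\phi\,u',\qquad q=\frac{dp}{d\phi},\qquad \Phi(\phi)=\mathbb E\Psi(\Gamma(p,u_1)).$$
Then $\Phi'(\phi)=\tilde J_{01}\,\mathbb E\sum_aq_a\mathcal D_{0a}\Psi$. Given $p$, the vector $q$ is uniform on the unit sphere of $p^\perp$, and $u_1=\cos\phi\,p-\sin\phi\,q$. By (7),
$$\Phi'(\phi)=-\frac{\tilde J_{01}\tilde J_{12}\sin\phi}{(N-2)\sqrt N}\;\mathbb E\sum_{a,a'\in V_1}\sum_{c\in V_2}(I-pp^\top-qq^\top)_{aa'}\,\mathcal D_{0a}\mathcal D_{a'c}\Psi .$$

In the identity part, $a=a'$, and a quadruple is determined by $(t,a)$ and $(t',c)$. So $\mathcal K\le\bar D^2$.

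In the rank-two part, $\mathcal K\le N\bar D^2$. Its coefficients are bounded by $\|p\|_\infty^2+\|q\|_\infty^2$, whose mean is $\tilde O(1/N)$. Therefore
$$|\Phi'(\phi)|=\tilde O\big(\bar D/N^{3/2}+\bar D/N^2\big)=\tilde O(m/\sqrt N).$$
This is $o(1)$ for large $A$, uniformly in $f$ and $\phi$. The endpoints of the interpolation are $p=u_1$ and $p=-u_1$, which proves this case.

**Hidden terminal, $k=1$.** Put $\Phi(\theta)=\mathbb E\Psi(\Gamma(\theta u_1,u_1))$ for $\theta\in[-1,1]$. Applying (7) to $u_1$ gives
$$\Phi'(\theta)=\frac{\tilde J_{01}}{N-1}\,\mathbb E\sum_{a,a'\in V_1}(I-u_1u_1^\top)_{aa'}\,\mathcal D_{0a}\big(\theta\tilde J_{01}\mathcal D_{a'0}+\tilde J_{12}\mathcal D_{a'y}\big)\Psi .$$

In the identity part, a quadruple is determined by $(t,0)$, $(t',a)$ and $c\in\{0,y\}$. So $\mathcal K\le2\bar m\bar D$. In the rank-one part, it is determined by $(t,a)$, $(t',a')$ and $c$, so $\mathcal K\le2\bar D^2$. Hence
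$$|\Phi'(\theta)|=\tilde O\big(\sqrt{\bar m\bar D}/N+\bar D/N^2\big)=\tilde O(m/\sqrt N)=o(1).$$
Both signs are therefore within $o(1)$ of the law with $p=0$. Under that law the terminal is a decoy and stopping is unlikely. ∎

## E Proof of Proposition 4.2

**(i)** The vector $\beta^*$ has norm 1 and at most $1+4N\le s$ nonzero entries. The noise in (2) is
$$\epsilon=\gamma N^{-1/2}\sum_{a\in V_*}(\zeta_a-\xi_a)+\epsilon_0 .$$
It is symmetric and independent of $x$, because $\zeta-\xi$ and $\zeta+\xi$ are independent. The random sign preserves this and centers $x$.

The covariance of $x$ is
$$n^{-1}[X,R]^\top[X,R]+\operatorname{diag}\big(0,\tfrac{2\lambda}3I\big).$$
The singular values of an $n\times r$ standard Gaussian matrix, $r\le n$, lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound, all principal submatrices of order at most $Ks$ are within $O(\sqrt{s\log d/n})=o(1)$ of their means, with probability $1-o(1)$. RIP follows, with a constant margin.

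With probability $1-o(1)$, all entries of $[X,R]$ and $[X,R]\beta^*$ are $O(\sqrt{\log d})$. Let $g=(0,\xi+\zeta)$ be the fresh Gaussian part of $x$. Condition each data point on
$$\|g\|_\infty\le\tfrac13\log d,\qquad |\langle\beta^*,g\rangle|\le\tfrac13\log d,\qquad |\epsilon|\le\tfrac13\log d .$$
This keeps $g$ and $\epsilon$ symmetric and independent, and changes the law and covariance negligibly. Assumptions 1–3 now hold.

**(ii)** The response in (2) does not involve $\xi$, so $\xi_i$ matters only when feature $i$ is read. For a cell $(t,i)$ of $R$, let $o_{ti1},o_{ti2},\dots$ be the successive values of $R_{ti}+\xi_i$ at its reads, drawn in advance. With $Q=\lceil\log^2d\rceil$, put
$$\hat R_{ti}=\frac1{Q+1}\sum_{j\le Q}o_{tij},\qquad R'_{ti}=R_{ti}-\hat R_{ti}.$$
By Gaussian conditioning, the $R'_{ti}$ are i.i.d. $\mathcal N\big(0,\frac{\lambda}{3(Q+1)}\big)$ and independent of the first $Q$ values of every cell.

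Call a column *opened* once one of its cells is read for the $(Q+1)$-th time. A run depends on the vectors $(R_a')_{a\in V_*}$ only through their sum and through those of the opened columns. By exchangeability, we may draw these $N$ vectors as a list and assign them in order of opening.

Define $\sigma\mathbf e$ as $\gamma/\sqrt N$ times the sum of the second half of the list. Then $\mathbf e$ is standard Gaussian for
$$\sigma^2=\frac{\gamma^2\lambda}{6(Q+1)},$$
and $1/\sigma=\tilde O(1)$.

A table algorithm given $Y=X\beta+\sigma\mathbf e$ can draw $V_*$, the first half of the list, and all other variables of the added pool by itself. It answers each query by drawing $t$ and reading the requested entries of $X_t$. This simulation is exact until more than $N/2$ columns of $V_*$ are opened. After that, let it continue with fresh independent vectors. By Markov's inequality, it remains to show that a fixed $a\in V_*$ is opened with probability $o(1)$ in the simulation.

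First, the row $t$ is drawn after the query is chosen. So the probability that any column is opened within its first $n$ reads is at most $dn/(Q+1)!$, which is negligible.

Next, condition on:

- $X$, $\beta$, the row indices and the signs;
- the first half of the list, and the positions and variables of the other members of $V_*$;
- the sums $\sigma\mathbf e_t+\gamma\hat R_{ta}/\sqrt N$, for $t\le n$;
- the sum $\epsilon_0+2\gamma\zeta_a/\sqrt N$, for each of the at most $md$ data points.

These determine every response. Conditionally, the variables $\hat R_{ta}$ and the successive $\zeta_a$ are independent Gaussians. The explained fraction of each variance is $\tilde O(1/N)$. Outside a negligible event, so is each squared standardized conditional mean.

A read of a candidate column $i$ can be answered from the two entries $\hat R_{ti}$ and $\zeta_i$, together with independent randomness. Treating every candidate as lying outside $V_*$ when it is opened reproduces the simulation until $a$ is opened.

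Lemma C.1 thus applies with $C=2md$ and some $h\le n$ satisfying $h=\tilde\Omega(N)$. It shows that $a$ is read $h$ times before being opened with probability $O(m/h)+o(1)$. For large $A$ this is $o(1)$. Together with the first observation, this proves the claim. ∎

## F Proofs of Theorem 5.1 and Corollary 5.2

**Theorem 5.1.** The upper bounds are Proposition 3.2. At least one query is always necessary, since $\alpha<1$. The Gaussian instances below are made bounded by the conditioning in Appendix E, which changes the law of $d^2$ data points negligibly.

*Bounds of order $d$.* For $C^{\rm all}$, take $x\sim\mathcal N(0,\lambda I)$ and $y=\pm x_j$, with $j$ uniform.

For $C^{\rm one}$ and $\alpha<E_1$, take $J,b$ from Lemma 2.1 with $k=1$, and $j\ne1$ uniform. Give $(\pm x_1,x_j)$ covariance $J$, make the other features independent $\mathcal N(0,\lambda)$ variables, and put $y=\pm b_0x_1+b_1x_j$. Then $x_1$ is independent of $y$.

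In both instances, until feature $j$ is read, the observations have a law that depends on neither $j$ nor the sign. A budget $o(d)$ reaches $j$ with probability $o(1)$. An $\alpha$-accurate estimate reveals the sign, so the cost is $\Omega(d)$.

These bounds also settle the case where $s$ is at most a fixed power of $\log d$. We now assume that $s$ is larger.

*Bounds of order $d\sqrt s$ and $ds$.* Combine Propositions 4.1 and 4.2. Use a hidden terminal for $C^{\rm all}$, with $k=1,2$, and a known terminal for $C^{\rm one}$, with $k=2,3$. The terminal's coefficient is $\pm b_0$ with $b_0>\alpha$, so an accurate estimate has the correct sign there. Within the stated budgets, that sign can be guessed with probability at most $1/2+o(1)$.

*The batch bound.* For $\alpha<E_1$, use the Gaussian row distribution of Section 4.1 with $k=1$, $\sigma=1$ and a known terminal, padded to $d$ features. If only $n'\le s/\log^Ad$ points are observed, the left side of (5) is $\tilde O(n'/N)$. For large $A$, Lemma D.2 lets us erase $V_1$. The two signs then give the same law. Hence $\tilde\Omega(s)$ whole points are necessary. ∎

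**Corollary 5.2.** For (i), return $\{j:|\hat\beta_j|>\alpha\}$.

For (ii), the instances used for $C^{\rm all}$ have one coefficient larger than $\alpha$ in magnitude. The others are zero or $O(\log d/\sqrt N)=o(1)$, with probability $1-o(1)$. Up to distance $o(1)$, the position of the large coefficient is independent of the transcript and uniform among at least $B$ features. A list of size $s$ contains it with probability at most $s/B+o(1)=o(1)$.

For (iii), replace $y$ by $(y+b_0x_1)/2$ in the instances with $\beta_1^*=\pm b_0$. The first coefficient becomes $b_0$ or $0$, the assumptions are preserved, and the cost at most doubles. ∎
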